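# The Alternating Direction Method of Multipliers on Randomly Perturbed Separable Convex Programs: A Sharp $k^{-3/2}$ Rate Independent of the Number of Subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Fukushima's decomposition algorithm, which is the alternating direction method of multipliers applied to the dual of a separable convex program with $n$ subsystems and $m$ coupling inequalities. The subsystems are arbitrary convex ones with compact domains and uniformly bounded data, and Slater's condition holds uniformly. Resource costs and capacities are perturbed by independent uniform noise of size $\sigma$. For a fixed penalty parameter, exact subproblem solutions and bounded initial vectors, we prove the following with probability at least $1-\delta$. On the perturbed problem, the residual of the $k$th iterate, and its objective error and constraint violation per subsystem, are at most $Kk^{-3/2}\exp(-k/(Kn))$. The constant $K$ is polynomial in $m$, $1/\sigma$, $1/\delta$ and the remaining parameters, and is independent of $n$ and of the dimensions of the subsystems. The residual bound is sharp, so the smoothed iteration complexity has exact order $n\log(1+1/(n\varepsilon^{2/3}))$ in $n$ and the accuracy $\varepsilon$. Without perturbation, the worst-case residual on the same class has order $k^{-1/2}$.

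**Keywords:** Convex programming, separable problems, decomposition, alternating direction method of multipliers, smoothed analysis, rate of convergence.

## 1. Introduction

Decomposition methods are intended for problems made of very many subsystems. A basic question about such a method is therefore how its iteration count grows with the number of subsystems and with the required accuracy. We study this question for the problem

$$\begin{aligned}\text{(P)}\quad \text{minimize}\quad & F(x)=\frac1n\sum_{j=1}^n f_j(x_j)\\ \text{subject to}\quad & \frac1n\sum_{j=1}^n c_j(x_j)\le 0,\qquad x\in X=X_1\times\cdots\times X_n,\end{aligned}$$

where the sets $X_j\subset R^{d_j}$ are compact and convex, and $f_j$ and the components of $c_j=(c_{1j},\dots,c_{mj})$ are convex functions. The factors $1/n$ mean that errors are measured per subsystem. The dual problem is

$$\text{(D)}\quad \text{maximize}\quad \frac1n\sum_{j=1}^n g_j(y)\quad\text{subject to}\quad y\ge0,$$

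where

$$g_j(y)=\min_{x_j\in X_j}\{f_j(x_j)+\langle y,c_j(x_j)\rangle\},\qquad y\in R^m. \tag{1.1}$$

Fukushima [14] applied the alternating direction method of multipliers (ADMM) to (D). His algorithm, a relative of Spingarn's [23], handles nonsmooth subsystems and nonlinear coupling constraints, and he proved its convergence without a rate. Its descendants are known as dual consensus ADMM [2, 7]; see [25] for a recent alternative. In experiments, methods of this kind have shown iteration counts that hardly depend on $n$ [18].

Three kinds of rate estimates are available. First, for general convex problems the residual of ADMM is $O(k^{-1/2})$ [10, 15]. This exponent cannot be improved, even by averaging the iterates [8]. Accelerated variants reach $O(k^{-1})$ [17], which is optimal for general nonexpansive fixed point problems [20]. Second, convergence is linear under error bounds [16], and growth conditions of this type hold generically [11]. The constants then depend on the instance.

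Third, one can bound such constants for random data, in the spirit of smoothed analysis [22]. Anagnostides and Sandholm [1] do so for gradient methods on perturbed matrix games. Xiong [24] does so for a restarted primal-dual method on random linear programs. Both obtain iteration bounds that grow polynomially with the number of variables. See [9] for a related study of randomly perturbed objective functions.

In this paper we obtain a bound that does not deteriorate as $n$ grows. We start from any problem with uniformly bounded data and a uniform Slater point. Each subsystem is charged a small random price for each resource, and each capacity is increased by a small random amount. This perturbation supplies no strong convexity: a linear program stays a linear program. With probability at least $1-\delta$, Fukushima's unmodified algorithm on the perturbed problem then has residual

$$\rho_k\le K\,k^{-3/2}\exp\Big(-\frac{k}{Kn}\Big)\qquad\text{for all }k\ge1, \tag{1.2}$$

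with $K$ independent of $n$ (Theorem 4.3). Thus $O(\varepsilon^{-2/3})$ iterations give residual $\varepsilon$ for every $n$, against $\varepsilon^{-2}$ in the worst case. To our knowledge, no earlier bound for this algorithm improves the worst-case exponent uniformly in $n$ without curvature or error bound assumptions. We also show that the exponent $3/2$ and the time scale $n$ in (1.2) are best possible for each fixed penalty parameter (Theorem 5.1).

## 2. Preliminaries

The usual norms on $R^m$ are written $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$, and $\mathbf 1_i$ is the $i$th unit vector. For $w=(w_1,\dots,w_n)\in(R^m)^n$, with entries $w_{ij}$, we put

$$\bar w=\frac1n\sum_j w_j,\qquad \langle w,w'\rangle=\frac1n\sum_j\langle w_j,w_j'\rangle,\qquad \|w\|^2=\langle w,w\rangle,\qquad \|w\|_1=\frac1n\sum_j|w_j|_1 .$$

A vector in $R^m$ is identified with the corresponding constant tuple. We write $c(x)=(c_1(x_1),\dots,c_n(x_n))$, with mean $\bar c(x)$, and likewise for other families of functions. Inequalities, maxima and positive parts $[\cdot]_+$ are taken componentwise.

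The unperturbed problem has costs $\varphi_j:R^{d_j}\to R$ and constraint functions $h_j:R^{d_j}\to R^m$.

**Assumption.** Each $X_j$ is nonempty, compact and convex. The functions $\varphi_j$ and $h_{ij}$ are convex and have absolute value at most $1$ on $X_j$. There are $\gamma>0$ and $\hat x\in X$ such that every component of $\bar h(\hat x)$ is at most $-\gamma$.

Fix $\sigma\in(0,1]$. From now on (P) is the problem with

$$f_j=\varphi_j+\langle\xi_j,h_j\rangle,\qquad c_j=h_j-b, \tag{2.1}$$

where $(\xi,b)=(\xi_1,\dots,\xi_n,b)$ is uniformly distributed on $\Omega=[0,\sigma]^{mn}\times[0,\sigma]^m$. This problem is convex because $\xi\ge0$.

A *saddle point* is a pair $(x^*,y^*)\in X\times R^m_+$ such that each $x_j^*$ attains the minimum defining $g_j(y^*)$, $\bar c(x^*)\le0$, and $\langle y^*,\bar c(x^*)\rangle=0$. Saddle points exist and are exactly the pairs of solutions of (P) and (D) [21, Section 28]. We write

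$$F^*=F(x^*),\qquad c^*=c(x^*),\qquad S=-\bar c(x^*)\ge0,\qquad u^*=c^*+S .$$

Since $|F|\le 2m$ on $X$ and $F^*\le F(\hat x)-\gamma|y^*|_1$, we have $|y^*|_1\le4m/\gamma$.

The algorithm of [14] is as follows.

**Algorithm 1.**

*Step 1:* Fix $r>0$. Take $z^0,p^0\in(R^m)^n$ with entries in $[-M,M]$, and let $k=0$.

*Step 2:* Put $y^{k+1}=\bar z^k-\bar p^k/r$.

*Step 3:* For each $j$, let $x_j^{k+1}$ be any minimizer over $X_j$ of

$$f_j(x_j)+\frac r2\Big|\big[y^{k+1}+\tfrac1r(p_j^k+c_j(x_j))\big]_+\Big|^2,$$

and put $z_j^{k+1}=\big[y^{k+1}+\frac1r(p_j^k+c_j(x_j^{k+1}))\big]_+$.

*Step 4:* Put $p^{k+1}=p^k+r(y^{k+1}-z^{k+1})$, increase $k$ by one, and return to Step 2. □

Let $\delta\in(0,1)$ be the permitted probability of failure, and let

$$\Lambda=2+m+M+r+r^{-1}+\gamma^{-1}+\sigma^{-1}+\delta^{-1}.$$

**The letter $K$ denotes a number $\Lambda^C$, where $C\ge0$ is an absolute constant that may change from one occurrence to the next.** In particular, $K$ does not depend on $n$, $d_j$, $k$ or $(\xi,b)$.

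Put $u^k=-p^k$, $a^k=\bar u^k/r$ and $e^k=z^k-\bar z^k$. The *residual* $\rho_k\ge 0$ is defined for $k\ge1$ by

$$\rho_k^2=\|z^k-y^{k+1}\|^2=|a^k|^2+\|e^k\|^2 .$$

Here $a^k$ measures the imbalance of the allocations $u_j^k$, and $e^k$ the disagreement among the local prices $z_j^k$. Steps 2–4 give, for $k\ge0$,

$$\bar z^{k+1}-\bar z^k=a^{k+1},\qquad u^{k+1}-u^k=r(e^{k+1}+a^{k+1}-a^k), \tag{2.2}$$

$$u^{k+1}=\max\{c(x^{k+1}),\,u^k-ry^{k+1}\}. \tag{2.3}$$

For $k\ge1$, the slack $s^k=u^k-c(x^k)$ is nonnegative and $z_{ij}^ks_{ij}^k=0$. By the optimality condition in Step 3, $x_j^k$ attains the minimum defining $g_j(z_j^k)$. Hence $\rho_k=0$ implies that $(x^k,\bar z^k)$ is a saddle point. We also obtain

$$F(x^k)+\langle z^k,u^k\rangle\le F(x)+\langle z^k,u\rangle\qquad\text{whenever }x\in X,\ u\ge c(x). \tag{2.4}$$

The same inequality holds with $(x^*,y^*,u^*)$ in place of $(x^k,z^k,u^k)$.

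The two inequalities in the next lemma are standard [10, 15]. The entrywise bound on $u^k$ is needed for estimates that are uniform in $n$.

**Lemma 2.1** *Let $d^k=\bar z^k-y^*$ and $v^k=(u^k-\bar u^k-u^*)/r$. For every $(\xi,b)\in\Omega$ and every saddle point,*

$$|d^{k+1}|^2+\|v^{k+1}\|^2+\rho_{k+1}^2\le|d^k|^2+\|v^k\|^2\qquad(k\ge0), \tag{2.5}$$

$$\rho_{k+1}^2+|a^{k+1}-a^k|^2\le\rho_k^2\qquad(k\ge1). \tag{2.6}$$

*There is a number $R$ with $1\le R\le K$, depending only on $\Lambda$, that bounds $|y^*|$, $|\bar z^k|$ and $\rho_k$. Moreover $|u_{ij}^k|\le K$ for all $i,j,k$.*

**Proof.** Add (2.4) for the $(k+1)$st iterate, tested at $(x^*,u^*)$, to its counterpart for the saddle point, tested at that iterate. This gives $\langle z^{k+1}-y^*,u^{k+1}-u^*\rangle\le0$. Since $\bar u^*=0$, it reads

$$\langle d^{k+1},a^{k+1}\rangle+\langle e^{k+1},v^{k+1}\rangle\le0 .$$

By (2.2), $d^k=d^{k+1}-a^{k+1}$ and $v^k=v^{k+1}-e^{k+1}$. Expanding the squares proves (2.5), and the existence of $R$ follows.

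The same argument for two consecutive iterates gives

$$\langle a^{k+1},a^{k+1}-a^k\rangle+\langle e^{k+1},e^{k+1}-e^k\rangle\le0,$$

which implies (2.6).

For $k\ge1$ we have $y^{k+1}=2\bar z^k-\bar z^{k-1}$ and $\bar z^k\ge0$. Hence (2.3) yields

$$u^{k+1}+r\bar z^k\le\max\{c(x^{k+1})+r\bar z^k,\ u^k+r\bar z^{k-1}\}.$$

The entries of $u^1$ are bounded by $K$, so induction bounds those of $u^k$ from above. From below, $u_{ij}^k\ge c_{ij}(x_j^k)\ge-2$ for $k\ge1$. □

## 3. Regularity of the perturbed problem

Given a saddle point, define the primal and dual gaps

$$G(x)=\frac1n\sum_j\{f_j(x_j)+\langle y^*,c_j(x_j)\rangle-g_j(y^*)\}=F(x)+\langle y^*,\bar c(x)\rangle-F^*,$$

$$P(z)=\frac1n\sum_j\{g_j(y^*)+\langle c_j^*,z_j-y^*\rangle-g_j(z_j)\}.$$

They are nonnegative on $X$ and on $(R^m)^n$, respectively. This section bounds their growth from below, with the correct dependence on $n$.

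We use the concave functions

$$\psi_j(w)=\min_{x_j\in X_j}\{\varphi_j(x_j)+\langle w,h_j(x_j)\rangle\},\qquad w\in R^m,$$

so that $g_j(y)=\psi_j(y+\xi_j)-\langle b,y\rangle$. The superdifferential $\partial\psi_j(w)$ lies in $[-1,1]^m$ and contains $h_j(x_j)$ for every minimizer $x_j$. We also fix

$$\eta=\frac{\delta}{16m},\qquad\kappa=\frac{mR}\sigma,\qquad\tau=\frac\sigma{mn}.$$

The first lemma is a form of the contact set argument behind the Alexandrov–Bakelman–Pucci estimate [5].

**Lemma 3.1** *Let $Z$ be a nonempty compact metric space, and let $H:Z\to R$ and $A:Z\to[-L,L]^N$ be continuous. Put $\mu=\eta\sigma/(2NL)$. Call $w\in[0,\sigma]^N$ good if there is $z_w\in Z$ such that*

$$H(z)+w^TA(z)\ge H(z_w)+w^TA(z_w)+\frac\mu2|A(z)-A(z_w)|^2\qquad\text{for all }z\in Z. \tag{3.1}$$

*Then the good points form a closed set of volume at least $(1-\eta)\sigma^N$.*

**Proof.** Closedness follows from compactness of $Z$. Adding (3.1) for two good points gives

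$$(w-w')^T(A(z_w)-A(z_{w'}))\le-\mu|A(z_w)-A(z_{w'})|^2 .$$

Hence the map $w\mapsto w+\mu A(z_w)$ is well defined and $1$-Lipschitz on the good set. It therefore does not increase volume.

Let $\omega$ lie in the concentric cube of side $\sigma-2\mu L$, and let $z$ minimize $H+\omega^TA-\frac\mu2|A|^2$ over $Z$. Then $w=\omega-\mu A(z)$ lies in $[0,\sigma]^N$ and satisfies (3.1) with $z_w=z$. So the image of the good set contains this cube, whose volume is $(1-\eta/N)^N\sigma^N\ge(1-\eta)\sigma^N$. □

At a good point, any minimizer of $H+w^TA$ can serve as $z_w$. If $H$ depends continuously on a further parameter, the good pairs also form a closed set.

We shall apply Lemma 3.1 to regularized problems whose data depend on the saddle point. The next lemma, based on Minty's change of variables [19], shows that this dependence costs only a constant factor.

**Lemma 3.2** *Let*

$$\Omega_1=[0,\sigma]^{mn}\times[-\sigma/m,\sigma]^m,\qquad\Omega_2=[-\tau,\sigma+\tau]^{mn}\times[0,\sigma]^m .$$

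*For $l=1,2$, let $B_l\subset\Omega_l$ be a countable union of compact sets with $\operatorname{vol}B_l\le\eta\operatorname{vol}\Omega_l$.*

*(a) The probability that $(\xi,\,b-y^*/\kappa)\in B_1$ for some saddle point is at most $3\eta$.*

*(b) The probability that $(\xi-\tau h(x^*),\,b)\in B_2$ for some saddle point is at most $8\eta$.*

**Proof.** The set $\mathcal S$ of all $(\xi,b,x^*,y^*)$ with $(\xi,b)\in\Omega$ and $(x^*,y^*)$ a saddle point is compact. Both events are projections of countable unions of compact subsets of $\mathcal S$, so they are Borel sets.

Fix $\xi$, and let $y,y'$ solve (D) for $b,b'$. Optimality gives $\langle b-b',y-y'\rangle\le0$, whence

$$|(b-y/\kappa)-(b'-y'/\kappa)|\ge|b-b'| .$$

Thus each $\xi$-section of the event in (a) is a $1$-Lipschitz image of a subset of the corresponding section of $B_1$. By Fubini's theorem the event has volume at most $\operatorname{vol}B_1$. Finally, $\operatorname{vol}\Omega_1/\operatorname{vol}\Omega=(1+1/m)^m\le3$.

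For (b), fix $b$, and let $x,x'$ solve (P) for $\xi,\xi'$. The two problems have the same feasible set, so $\langle\xi-\xi',h(x)-h(x')\rangle\le0$. The same argument applies, with $(1+2/(mn))^{mn}\le8$. □

By the choice of $\kappa$ and $\tau$, the points in (a) and (b) always belong to $\Omega_1$ and $\Omega_2$, respectively.

**Proposition 3.3** *With probability at least $1-\delta$, the vectors $y^*$ and $c^*$ are unique and the following hold.*

*(R1) $\|c(x)-c^*\|^2\le Kn\,\big(G(x)+\langle y^*,s\rangle+|\bar c(x)+s|^2\big)$ for all $x\in X$ and $s\in R^m_+$.*

*(R2) $|y-y^*|^2\le K\big(P(z)+\langle S,y\rangle+n\|z-y\|^2\big)$ for all $y\in[0,R]^m$ and $z\in(R^m)^n$.*

*(R3) For each $i$, either $y_i^*\ge1/(Kn)$ or $S_i\ge1/K$.*

*(R4) $\|c(x)-c^*\|_1\le K\big(\sqrt{G(x)}+1/n\big)$ for all $x\in X$.*

**Proof.** *Condition (R1).* For $(\xi,\beta)\in\Omega_1$ consider

$$\Psi(x)=F(x)+\frac\kappa2\big|[\bar h(x)-\beta]_+\big|^2 .$$

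For fixed $\beta$, apply Lemma 3.1 to $n\Psi$, with $Z=X$, $A=h$, $w=\xi$, $N=mn$ and $L=1$. The pairs $(\xi,\beta)$ that are not good form a relatively open set, to which Lemma 3.2(a) applies. So, outside an event of probability $3\eta$, the pair with $\beta=b-y^*/\kappa$ is good for every saddle point.

For this $\beta$, the identity $|[t]_+|^2=\min_{s\ge0}|t+s|^2$ gives

$$\Psi(x)=F^*+\frac{|y^*|^2}{2\kappa}+\min_{s\ge0}\Big\{G(x)+\langle y^*,s\rangle+\frac\kappa2|\bar c(x)+s|^2\Big\}.$$

The expression in braces is nonnegative and vanishes at $(x,s)=(x^*,S)$. Hence $x^*$ minimizes $\Psi$, and (3.1) becomes

$$\Psi(x)-\Psi(x^*)\ge\frac{\eta\sigma}{4mn}\|c(x)-c^*\|^2 .$$

This proves (R1). Taking for $x$ any solution of (P), with $s=-\bar c(x)$, shows that $c^*$ is unique.

*Condition (R2).* For $(\zeta,b)\in\Omega_2$ consider

$$D(y)=\frac1n\sum_j\max_{w_j\in R^m}\Big\{\psi_j(w_j)-\frac1{2\tau}|w_j-y-\zeta_j|^2\Big\}-\langle b,y\rangle .$$

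For fixed $\zeta$, apply Lemma 3.1 to $-D$, with $Z=[0,R]^m$, $A(y)=y$, $w=b$, $N=m$ and $L=R$. By Lemma 3.2(b), outside an event of probability $8\eta$, the pair with $\zeta=\xi-\tau h(x^*)$ is good for every saddle point.

For this $\zeta$, substitute $w_j=z_j+\xi_j$ and expand the square. The result is

$$-D(y)=\text{const}+\min_z\Big\{P(z)+\langle S,y\rangle+\frac1{2\tau}\|z-y\|^2\Big\}.$$

The minimum is nonnegative for $y\ge0$ and vanishes at $y=y^*$. By (3.1), it is at least $\frac{\eta\sigma}{4mR}|y-y^*|^2$ on $[0,R]^m$. This proves (R2). Since $P(y)+\langle S,y\rangle=\frac1n\sum_j(g_j(y^*)-g_j(y))$, it also shows that $y^*$ is unique.

*Condition (R3).* Let $E$ be the complement of the two exceptional events above. Consider the sets

$$E_i=E\cap\{0<y_i^*<\eta\sigma/n\},\qquad E_i'=E\cap\{y_i^*=0,\ S_i<\eta\sigma\},$$

which are Borel by the compactness of $\mathcal S$.

If $y_i^*=0$, a saddle point remains one when $b_i$ is increased, and $S_i$ increases by the same amount. By uniqueness on $E$, two points of $E_i'$ that differ only in $b_i$ are less than $\eta\sigma$ apart. Hence $\Pr(E_i')\le\eta$.

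Next let $\iota=(\mathbf 1_i,\dots,\mathbf 1_i)$. If $y_i^*>0$, $t>0$ and $(\xi-t\iota,b)\in\Omega$, then $(x^*,y^*+t\mathbf 1_i)$ is a saddle point for $(\xi-t\iota,b)$. So, for fixed $b$, each line $\xi'+t\iota$ meets $E_i$ in a set of parameters $t$ of diameter at most $\eta\sigma/n$. Every point of $[0,\sigma]^{mn}$ has the form $\xi'+t\iota$ with $\xi'$ on one of the $n$ facets $\{\xi_{ij}=0\}$, $j=1,\dots,n$. Each of these parametrizations has unit Jacobian. Hence

$$\Pr(E_i)\le n\,\sigma^{mn-1}\,\frac{\eta\sigma}n\,\sigma^{-mn}=\eta .$$

Thus (R3) holds on $E$ outside an event of probability $2m\eta$.

*Condition (R4).* Let $\omega_j(w,t)\in[0,1]$ be half the $|\cdot|_\infty$-diameter of

$$\bigcup\{\partial\psi_j(w'):|w'-w|_1\le t\}.$$

It is upper semicontinuous in $w$. We first claim that, for each fixed $y$,

$$\mathrm E\,\omega_j(y+\xi_j,t)\le8mt/\sigma. \tag{3.2}$$

Take $q_0\in\partial\psi_j(w)$. The function $\chi(v)=\psi_j(w)+\langle q_0,v\rangle-\psi_j(w+v)$ is convex and nonnegative. Its maximum on $\{|v|_1\le2t\}$ is attained at a vertex, and so is at most

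$$B(w)=\sum_i\{2\psi_j(w)-\psi_j(w+2t\mathbf 1_i)-\psi_j(w-2t\mathbf 1_i)\}.$$

If $|v|_1\le t$ and $q\in\partial\psi_j(w+v)$, the subgradient inequality for $\chi$ between $v$ and $v\pm t\mathbf 1_i$ gives $t|q-q_0|_\infty\le B(w)$. Hence $\omega_j(w,t)\le B(w)/t$. The integral of the $i$th term of $B$ along a line parallel to $\mathbf 1_i$ equals $(2t)^2$ times the total decrease of the slope of $\psi_j$ on that line, and this decrease is at most $2$. This proves (3.2).

We cannot take $y=y^*$ in (3.2), because $y^*$ depends on $\xi_j$. Instead fix $\beta$, and let $Y=Y(\xi,\beta)$ be the maximizer over $y\ge0$ of

$$\frac1n\sum_j\psi_j(y+\xi_j)-\langle\beta,y\rangle-\frac{|y|^2}{2\kappa}. \tag{3.3}$$

It is unique and continuous in $(\xi,\beta)$. When $\beta=b-y^*/\kappa$, the function (3.3) is the objective of (D) minus $|y-y^*|^2/(2\kappa)$, up to a constant. In that case $Y=y^*$.

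Let $J$ be a set of $\ell$ indices, and let $Y^J$ be the maximizer obtained after deleting the terms $j\in J$ from (3.3). The deleted part has Lipschitz constant at most $\ell\sqrt m/n$. Strong concavity therefore gives

$$|Y-Y^J|_1\le t_\ell:=\kappa m\ell/n .$$

Consequently

$$W_j:=\omega_j(Y+\xi_j,t_\ell)\le\omega_j(Y^J+\xi_j,2t_\ell).$$

Now $Y^J$ is independent of $(\xi_j)_{j\in J}$. Conditioning on the other $\xi_j$ and using (3.2), we obtain

$$\mathrm E\prod_{j\in J}W_j\le(A_0\ell/n)^\ell,\qquad A_0=16m^2\kappa/\sigma .$$

Since $0\le W_j\le1$, the sum of $W_{j_1}\cdots W_{j_\ell}$ over ordered tuples of distinct indices is at least $[\sum_jW_j-\ell]_+^\ell$. Its expectation is at most $(A_0\ell)^\ell$. Markov's inequality yields

$$\Pr\Big\{\sum_j\omega_j(Y+\xi_j,t_\ell)\ge(1+2A_0/\eta)\,\ell\Big\}\le(\eta/2)^\ell .$$

The pairs $(\xi,\beta)\in\Omega_1$ for which this event occurs for some $\ell\in\{1,\dots,n\}$ form a compact set of relative volume at most $\eta$. By Lemma 3.2(a), outside an event of probability $3\eta$,

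$$\frac1n\sum_j\omega_j(y^*+\xi_j,t_\ell)\le K\frac\ell n\qquad\text{for all integers }\ell\ge1, \tag{3.4}$$

the case $\ell>n$ being trivial.

Finally put $w=y^*+\xi_j$, and let $G_j(x_j)=\varphi_j(x_j)+\langle w,h_j(x_j)\rangle-\psi_j(w)$, so that $G$ is the mean of the $G_j$. If $x_j^\pm$ attains the minimum defining $\psi_j(w\pm t\mathbf 1_i)$, then

$$G_j(x_j)\ge\pm t\,\big(h_{ij}(x_j^\pm)-h_{ij}(x_j)\big).$$

Since $|h_{ij}(x_j^\pm)-h_{ij}(x_j^*)|\le2\omega_j(w,t)$, it follows that

$$|c_{ij}(x_j)-c_{ij}^*|\le G_j(x_j)/t+2\omega_j(w,t).$$

Sum over $i$, average over $j$, and use (3.4) with $t=t_\ell$ and $\ell=\lfloor n\sqrt{G(x)}\rfloor+1$. This proves (R4).

The total probability of failure is at most $(3+8+2m+3)\eta\le\delta$. □

## 4. Rate of convergence

The rest of the argument is deterministic. For $k\ge1$ put

$$\Gamma_k=F(x^k)+\langle y^*,\bar u^k\rangle-F^*=G(x^k)+\langle y^*,\bar s^k\rangle\ge0 .$$

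**Lemma 4.1** *Under (R1)–(R4), for every $k\ge1$,*

$$\Gamma_k+|d^k|^2\le K\min\{\rho_k^{4/3},\,n\rho_k^2\},\qquad\|c(x^k)-c^*\|^2\le K\min\{\rho_k^{2/3},\,n^2\rho_k^2\}. \tag{4.1}$$

**Proof.** We omit the index $k$ and write $c=c(x)$. By Lemma 2.1, $\rho$ and all entries of $u$, $c$ and $s$ are bounded by $K$. Because $x_j$ attains the minimum defining $g_j(z_j)$,

$$G(x)+P(z)=\langle y^*-z,\,c-c^*\rangle. \tag{4.2}$$

We first remove the inactive constraints. The left side of (4.2) is nonnegative, while

$$\langle y^*,c-c^*\rangle\le\langle y^*,\bar u\rangle,\qquad\langle z,c\rangle=\langle\bar z,\bar u\rangle+\langle e,u\rangle,\qquad\langle z,c^*\rangle=-\langle\bar z,S\rangle+\langle e,c^*\rangle .$$

Therefore

$$\langle S,\bar z\rangle\le\langle y^*-\bar z,\bar u\rangle-\langle e,u-c^*\rangle\le K\rho .$$

Let $I=\{i:y_i^*>0\}$, and let a subscript $I$ mean that the components outside $I$ are replaced by zero. Put $y=\bar z_I\in[0,R]^m$. Then $\langle S,y\rangle=0$. By (R3), $S_i\ge1/K$ for $i\notin I$, so

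$$|\bar z-y|\le K\rho,\qquad\|z-y\|\le K\rho. \tag{4.3}$$

Since $\rho\le R$, it suffices to prove the first bound in (4.1) for $\Theta=\Gamma+|y-y^*|^2$.

Put $w=c-c^*+s_I$. By (4.2) and $z_{ij}s_{ij}=0$, we have $\Gamma+P(z)=\langle y^*-z,w\rangle$. The vector $y^*-y$ is supported on $I$, and $\bar w_I=\bar u_I$. Hence

$$\Gamma+P(z)=\langle y^*-y,\bar u\rangle+\langle y-z,w\rangle\le K\rho\,(\sqrt\Theta+\|w\|). \tag{4.4}$$

*Case 1: $\rho\le n^{-3/2}$.* Here both minima in (4.1) are given by their second terms. Condition (R1), applied with $\bar s$, gives

$$\|c-c^*\|^2\le Kn(\Gamma+\rho^2).$$

Condition (R3) gives

$$\|s_I\|^2\le K|\bar s_I|_1\le Kn\langle y^*,\bar s\rangle\le Kn\Gamma .$$

By (R2) and (4.3), $|y-y^*|^2\le K(P(z)+n\rho^2)$. Inserting these estimates in (4.4), we obtain

$$\Theta\le K\sqrt n\,\rho\sqrt\Theta+Kn\rho^2 .$$

Thus $\Theta\le Kn\rho^2$, and then $\|c-c^*\|^2\le Kn^2\rho^2$.

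*Case 2: $\rho>n^{-3/2}$.* Now both minima are given by their first terms, and $1/n<\rho^{2/3}$. Put $Q=\sqrt\Theta+\rho^{2/3}$, and note that $\rho\le KQ$. By (R4), $\|c-c^*\|_1\le KQ$. Also

$$\|s_I\|_1=|\bar s_I|_1\le|\bar u|_1+\|c-c^*\|_1\le KQ .$$

Since the entries are bounded,

$$\|c-c^*\|^2+\|w\|^2\le KQ. \tag{4.5}$$

Let $x_j'$ attain the minimum defining $g_j(y)$, and put $c'=c(x')$. Identity (4.2) for the pair $(x',y)$ shows that $G(x')\le|y-y^*|\,\|c'-c^*\|_1$. Together with (R4), this gives $\|c'-c^*\|_1\le K(|y-y^*|+1/n)$, and hence $\|c'-c^*\|^2\le KQ$. From $g_j(z_j)\le g_j(y)+\langle c_j',z_j-y\rangle$ we then get

$$P(y)\le P(z)+\langle c'-c^*,z-y\rangle\le P(z)+K\rho\sqrt Q .$$

Condition (R2), applied to the constant tuple $y$, gives $|y-y^*|^2\le KP(y)$. Combining this with (4.4) and (4.5), we obtain

$$\Theta\le K\rho\,(\sqrt\Theta+\sqrt Q).$$

Either $\Theta\le\rho^{4/3}$, or $Q\le2\sqrt\Theta$ and the last inequality gives $\Theta\le K(\rho^2+\rho^{4/3})$. In both cases $\Theta\le K\rho^{4/3}$. The second bound now follows from (4.5). □

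The next lemma bounds the future residuals without using the distance of the allocations from their optimal values.

**Lemma 4.2** *For all integers $k,T\ge1$,*

$$T\rho_{k+T}^2\le\frac{\Gamma_k}r+4\sqrt T\,\rho_k\sup_{l\ge k}|d^l| . \tag{4.6}$$

**Proof.** Let $l\ge2$. By (2.4) and (2.2),

$$\Gamma_l-\Gamma_{l-1}\le\langle y^*-z^l,u^l-u^{l-1}\rangle=-r\langle d^l,a^l-a^{l-1}\rangle-r\|e^l\|^2 .$$

Since $a^l=d^l-d^{l-1}$, we also have

$$|a^l|^2=\langle d^l,a^l\rangle-\langle d^{l-1},a^{l-1}\rangle-\langle d^{l-1},a^l-a^{l-1}\rangle .$$

Divide the first relation by $r$, combine it with the second, and sum over $l$. As $\Gamma_{k+T}\ge0$,

$$\sum_{l=k+1}^{k+T}\rho_l^2\le\frac{\Gamma_k}r+\langle d^{k+T},a^{k+T}\rangle-\langle d^k,a^k\rangle-\sum_{l=k+1}^{k+T}\langle d^l+d^{l-1},a^l-a^{l-1}\rangle .$$

By (2.6), the residuals are nonincreasing and $\sum_{l>k}|a^l-a^{l-1}|^2\le\rho_k^2$. So the left side is at least $T\rho_{k+T}^2$. By the Cauchy–Schwarz inequality, the last three terms total at most $(2+2\sqrt T)\rho_k\sup_{l\ge k}|d^l|$. □

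We can now prove the main result.

**Theorem 4.3** *Suppose that the Assumption holds and that (P) is given by (2.1). There is an absolute constant $C$ such that, with $K=\Lambda^C$, the following holds with probability at least $1-\delta$. The vectors $y^*$ and $c^*$ are unique, and every run of Algorithm 1 satisfies, for all $k\ge1$,*

$$\rho_k+|F(x^k)-F^*|+\big|[\bar c(x^k)]_+\big|\le K\,k^{-3/2}\exp\Big(-\frac k{Kn}\Big), \tag{4.7}$$

$$|y^{k+1}-y^*|+\|c(x^k)-c^*\|^2\le K\,k^{-1}\exp\Big(-\frac k{Kn}\Big). \tag{4.8}$$

*In particular, for $0<\varepsilon\le1$, the left side of (4.7) is at most $\varepsilon$ whenever*

$$k\ge2Kn\log\Big(1+\frac1{n\varepsilon^{2/3}}\Big), \tag{4.9}$$

*and hence whenever $k\ge2K\varepsilon^{-2/3}$.*

**Proof.** We work on the event of Proposition 3.3, which does not depend on the run. If some $\rho_k$ vanishes, so do all later residuals. Otherwise put $N_k=\min\{\rho_k^{-2/3},n\}$. By Lemma 4.1 and the monotonicity of the residuals,

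$$\Gamma_k+\sup_{l\ge k}|d^l|^2\le KN_k\rho_k^2 .$$

Lemma 4.2 then gives

$$\rho_{k+T}^2\le K\Big(\frac{N_k}T+\sqrt{\frac{N_k}T}\Big)\rho_k^2 .$$

After enlarging $K$, we conclude that for every $k$ with $\rho_k>0$,

$$\rho_{k+T}\le\rho_k/2\qquad\text{whenever }T\ge K\min\{\rho_k^{-2/3},n\}. \tag{4.10}$$

Let $k_i$ be the first index $k\ge1$ with $\rho_k\le2^{-i}R$. Then $k_0=1$, and (4.10) gives $k_{i+1}-k_i\le K2^{2i/3}$. Hence $k_i\le K2^{2i/3}$, which implies $\rho_k\le Kk^{-3/2}$ for all $k$.

By (4.10), the residual is also halved in every $\lceil Kn\rceil$ iterations. Using the first estimate at $\lceil k/2\rceil$ and the second for the remaining iterations, we obtain

$$\rho_k\le Kk^{-3/2}\exp(-k/(Kn)).$$

Since $\bar c(x^k)\le\bar u^k$, we have $|[\bar c(x^k)]_+|\le r\rho_k$. Moreover,

$$|F(x^k)-F^*|\le\Gamma_k+|\langle y^*,\bar u^k\rangle|\le K\rho_k .$$

This proves (4.7). As $y^{k+1}-y^*=d^k+a^k$, Lemma 4.1 bounds the left side of (4.8) by $K\rho_k^{2/3}$, which proves (4.8).

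Finally, fix $K$ as in (4.7) and (4.8), and let $t=2k/(3Kn)$. Under (4.9),

$$t\exp t\ge\exp t-1\ge\frac1{n\varepsilon^{2/3}} .$$

Thus $k\exp t\ge K\varepsilon^{-2/3}$, and the right side of (4.7), which equals $K(k\exp t)^{-3/2}$, is at most $\varepsilon$. □

## 5. Lower bounds

Throughout this section $M=1$ and $\hat r=\max\{1,r\}$. Both examples below involve the scalar recursion

$$w_{k+1}=\lambda w_k-d_k,\qquad d_{k+1}=d_k+\theta w_{k+1},\qquad w_0=0,\quad|d_0|=\varepsilon_0, \tag{5.1}$$

where $0<\theta\le1/2$ and $\lambda=1-\theta$. Direct expansion gives

$$d_k^2+\lambda\theta w_k^2=\lambda^k\varepsilon_0^2,\qquad(d_{k+1}-d_k)^2+\lambda\theta(w_{k+1}-w_k)^2=\theta\lambda^k\varepsilon_0^2. \tag{5.2}$$

**Theorem 5.1** *Let $m=1$, $X_j=[0,1]$, $\varphi_j(x_j)=-x_j$, $h_j(x_j)=x_j-\frac14$ and $\sigma=\frac12$, so that the Assumption holds with $\gamma=\frac14$. For each $r>0$ there is $c_r>0$ such that, for every $n\ge16$, both of the following hold with probability at least $1/2$.*

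*(a) The run from $z^0=p^0=0$ satisfies $\rho_k\ge c_rk^{-3/2}$ for $1\le k\le n/(16\hat r)$.*

*(b) Some run with initial entries in $[-1,1]$ satisfies $\rho_k\ge c_rn^{-3/2}\exp(-k/n)$ for all $k\ge1$.*

**Proof.** Put $\pi_j=1-\xi_j$ and $\beta=\frac14+b$. Then (P) is a fractional knapsack problem, with independent profits $\pi_j$ uniform on $[\frac12,1]$ and capacity $n\beta$. Relabel so that $\pi_1>\dots>\pi_n$, and let $j_0=\lceil n\beta\rceil$. Almost surely $x_j^*=1$ for $j<j_0$, $x_j^*=0$ for $j>j_0$, $x_{j_0}^*$ is the fractional part of $n\beta$, and $y^*=\pi_{j_0}$.

If $\Pi$ denotes projection onto $[0,1]$, Step 3 and (2.3) become

$$x_j^{k+1}=\Pi\big(u_j^k+\beta+r(\pi_j-y^{k+1})\big),\qquad u_j^{k+1}=\max\{x_j^{k+1}-\beta,\ u_j^k-ry^{k+1}\}. \tag{5.3}$$

We impose three events. The first is that of Proposition 3.3 with $\delta=1/8$. The second is

$$\pi_{j_0-\ell}-\pi_{j_0+\ell}\le8\ell/n\qquad\text{for }1\le\ell\le n/8. \tag{5.4}$$

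Given $b$, the spacings of the profits are exchangeable with mean $1/(2(n+1))$. The averages $(\pi_{j_0-\ell}-\pi_{j_0+\ell})/(2\ell)$ therefore form a backward martingale. By Doob's maximal inequality, (5.4) fails with probability at most $1/8$.

The third event is that, with $\alpha=1/28$, both spacings adjacent to $\pi_{j_0}$ are at least $\alpha/n$ and $x_{j_0}^*\in[\alpha,1-\alpha]$. Each spacing condition fails with probability $1-(1-2\alpha/n)^n\le2\alpha$, and the last condition with probability at most $3\alpha$. The three events thus hold together with probability at least $1-\frac18-\frac18-7\alpha=\frac12$.

(a) Induction in (5.3) shows that $|u_j^k-u_l^k|$ and $|x_j^k-x_l^k|$ are at most $kr|\pi_j-\pi_l|$. Take $\ell=\lfloor n/(16k\hat r)\rfloor\ge1$. For $1\le i\le\ell$, the components $j_0-i$ and $j_0+i$ of $x^k$ then differ by at most $1/2$, by (5.4). The same components of $x^*$ differ by $1$. Each such pair contributes at least $1/8$ to $\sum_j|x_j^k-x_j^*|^2$, so

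$$\|c(x^k)-c^*\|^2\ge\frac\ell{8n}\ge\frac1{256\,\hat rk}.$$

By Lemma 4.1 the left side is at most $K\rho_k^{2/3}$, where $K$ now depends only on $r$.

(b) Start from $u^0=u^*$ and $z_j^0=y^*-\varepsilon_0$, where $\varepsilon_0=\alpha/(2n\hat r)$. Consider (5.1) with $\theta=1/n$ and $d_0=-\varepsilon_0$. We claim that

$$u_j^k=u_j^*\quad(j\ne j_0),\qquad u_{j_0}^k=u_{j_0}^*+rw_k,\qquad\bar z^k=y^*+d_k .$$

Suppose this holds for some $k$. By (5.2),

$$|y^{k+1}-y^*|=|d_k+\theta w_k|\le2\varepsilon_0\le\alpha/n,\qquad r|w_{k+1}|\le r\varepsilon_0\sqrt{2n}\le\alpha .$$

Hence (5.3) leaves $u_j$ unchanged for $j\ne j_0$, and the projection is inactive for $j_0$. Together with (2.2), this gives the claim for $k+1$.

By (2.2), $\rho_{k+1}^2$ is the second expression in (5.2). Thus

$$\rho_k=\varepsilon_0\,n^{-1/2}(1-1/n)^{(k-1)/2}\ge\frac\alpha{2\hat r}\,n^{-3/2}\exp(-k/n).\qquad\square$$

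After $c_r$ is decreased, the larger of the two residuals in Theorem 5.1 is at least $c_rk^{-3/2}\exp(-k/n)$ for every $k\ge1$, and we may assume $c_r\le1$. If both runs have residual at most $\varepsilon$, then $t=k/n$ satisfies

$$\exp(2t)-1\ge t\exp(2t/3)\ge\frac{c_r^{2/3}}{n\varepsilon^{2/3}} .$$

It follows that $k\ge\frac12c_r^{2/3}\,n\log(1+1/(n\varepsilon^{2/3}))$. Hence (4.9) has the exact order in both $n$ and $\varepsilon$.

The perturbation cannot be omitted. To see this, we adapt the familiar example of two lines meeting at a small angle [3, 10].

**Proposition 5.2** *For every even $n$ and every $k\ge1$, there is an unperturbed problem satisfying the Assumption with $m=2$ and $\gamma=\frac14$ on which some run of Algorithm 1 has $\rho_k\ge1/\big(8\hat r\sqrt{3(k+1)}\big)$.*

**Proof.** Let $\theta=1/(k+1)$ and $q_j=(\sqrt\lambda,(-1)^j\sqrt\theta)$. Let $q_j'$ be a unit vector orthogonal to $q_j$, and put $y^*=(\frac12,\frac12)$. On $X_j=[-\frac12,\frac12]^2$ define

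$$h_j(t,t')=tq_j+t'q_j',\qquad\varphi_j(t,t')=\tfrac12|t'|-\langle y^*,h_j(t,t')\rangle .$$

The Assumption holds, and $(0,y^*)$ is a saddle point for $\xi=0$, $b=0$. Start from $p^0=0$ and $z_j^0=y^*+\varepsilon_0\mathbf 1_2$, with $\varepsilon_0=1/(8\hat r)$.

The vector $z_j^{l+1}$ is a proximal point of $g_j$ on $R^m_+$ [14], so it does not depend on the minimizer chosen in Step 3. Subsystems of equal parity therefore have equal $z_j^l$ and $u_j^l$. It follows from (2.5) that $|z_j^l-y^*|\le2\varepsilon_0\le\frac14$ and $|u_j^l|\le2r\varepsilon_0\le\frac14$.

For $l\ge1$ the slacks thus vanish. The minimality of $x_j^l$ in (1.1) shows that $u_j^l$ is parallel to $q_j$ and $z_j^l-y^*$ is orthogonal to $q_j$. By Step 4, $u_j^{l+1}$ is the projection of $u_j^l-r(y^{l+1}-y^*)$ onto the line spanned by $q_j$. Induction now gives

$$u_j^l=(-1)^jr\sqrt\theta\,w_lq_j,\qquad\bar z^l=y^*+d_l\mathbf 1_2,$$

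with $(w_l,d_l)$ as in (5.1). By (2.2) and (5.2), $\rho_k^2=\theta\lambda^{k-1}\varepsilon_0^2\ge\varepsilon_0^2/(3(k+1))$. □

This matches the bound $\rho_k\le Kk^{-1/2}$ that (2.5) and (2.6) give for every instance.

## 6. Discussion

The exponent $3/2$ has a simple interpretation in the knapsack example. A subsystem whose profit differs from the equilibrium price by $t$ adjusts its allocation at a speed of order $t$, and so settles after about $1/t$ iterations. At iteration $k$, a fraction of order $1/k$ of the subsystems is still moving, each at a speed of order $1/k$. The squared residual is then of order $k^{-3}$. Once $k$ reaches order $n$, only the marginal subsystem remains, and convergence becomes linear with ratio $(1-1/n)^{1/2}$. Theorem 4.3 says that, after perturbation, no family of convex subsystems satisfying the Assumption behaves worse in order.

The usual way to obtain a rate is to insert an error bound into (2.5). By (4.1), the available bound on the allocation error is of order $\min\{\rho^{1/3},n\rho\}$. That route leads to a halving time of order $\min\{\rho^{-4/3},n^2\}$, the square of the one in (4.10). The gain comes from Lemma 4.2, which involves only the gap and the error in the $m$ prices.

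Several ingredients have precedents. Conditions (R1) and (R2) resemble the growth of the smoothed gap used by Fercoq [13], and they quantify generic properties of the kind studied in [11]. The joint perturbation of costs and capacities parallels the winner and loser gaps of Beier and Vöcking [4]. The scarcity of variables with small reduced cost is familiar from random knapsack problems [12], and quadratic growth in an $L^1$ norm is familiar from bang-bang control [6]. In (R4) such growth is established, up to the term $1/n$, for arbitrary convex subsystems at the random equilibrium price.

The results concern the perturbed problem, with errors averaged over the subsystems. We have not tried to optimize the degree of the polynomial $K$. The lower bounds concern the residual of Algorithm 1 with fixed $r$. They do not exclude a faster decrease of the objective error alone, or a better rate with varying penalty parameters or another coordination scheme.
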